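# The price of validating every number of voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ensemble of $m$ classifiers that takes a majority vote over a random subset, we determine how tightly $n$ validation examples can bound the error rates of all numbers of voters at once. For bounds of fixed width, the optimal half-width is asymptotic to $b/(2\sqrt n)$, where $b$ is a quantile of the maximum absolute value of Brownian motion, however quickly $m$ grows. Bounds that scale with the binomial standard deviation require an asymptotic multiplier of $\sqrt{\ln\ln m}$. Bounds inferred from a symmetric multinomial confidence region, or any superset of one, have worst-case slack at least $(1-o(1))\sqrt{m/(2\pi n)}$ for $1\ll m\ll n$. All three leading constants are sharp.

## 1. Introduction

Majority votes underlie bagging and random forests (Breiman, 1996, 2001), and they are a common way to combine answers from language models. More voters can raise the error rate (Chen et al., 2024; Liu, 2026). In fact, Bax (2021) shows that any odd number of voters can be best when voters are drawn without replacement from $m$ classifiers. So the number of voters is chosen from data, and error bounds must cover all the candidates.

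That paper estimates the distribution of the number of classifiers in error, then infers an error rate for each number of voters. It proves that, with probability at least $1-\delta$, all these inference estimates are accurate to within

$$\sqrt{\frac{\ln(m+1)+\ln(1/\delta)}{2n}}. \tag{1}$$

It considers two routes to tighter bounds. One is binomial inversion, which gives narrower bounds for smaller error rates. The other, posed as future work, is to optimize over a multinomial "likely set" or a tractable superset of it. This paper finds the limits on improving (1) and on each of those routes.

The closest later work is by Sarkar and Baichoo (2026). They find, up to logarithmic factors, how many generated answers are needed to certify an accuracy curve over all budgets, with methods that extend to voting. We count validation examples instead, and we determine the logarithmic factors and leading constants. Lin et al. (2026) find minimax rates for a single quantity, the accuracy of an unlimited vote. Bax and Ouimet (2021) bound means of discrete distributions by constraining nested sets of categories. Our last theorem shows that some such use of the order of the categories is necessary.

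Section 2 removes $m$ from (1) by a routine argument. Section 3 builds the examples behind our first two lower bounds. Section 4 finds the optimal fixed width over all estimators and shows that the inference estimates attain it. Section 5 does the same for bounds that shrink with the error rate, where a dependence on $m$ returns. Section 6 shows that the likely set can lose to a Bonferroni correction, and that every symmetric region needs a number of examples proportional to $m$.

## 2. Does ensemble size matter?

Let $m\ge3$ be odd, let $c=(m+1)/2$, and let $v$ range over the odd numbers from 1 to $m$. Let $I$ be the number of classifiers in error on a random example, with $w_i=\Pr\{I=i\}$. Let $\hat w_i$ be the corresponding frequency among $n$ i.i.d. validation examples. Let $r(m,i,v)$ be the probability that a majority of $v$ voters, drawn without replacement, are in error when $I=i$. The error rates and their inference estimates are

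$$e_v=\sum_{i=0}^m w_i\,r(m,i,v),\qquad \hat e_v=\sum_{i=0}^m\hat w_i\,r(m,i,v).$$

Note that $r(m,m-i,v)=1-r(m,i,v)$.

Our lower bounds allow estimators to see the full validation data. Any $\mathbf w=(w_0,\ldots,w_m)$ can be realized with inputs $0,\ldots,m$, a constant label, and classifier $k$ in error on input $i$ exactly when $k\le i$. An example then reveals nothing beyond $I$.

It helps to view a vote as a median. Let $K_v$ be the median of a uniformly random $v$-element subset of $\{1,\ldots,m\}$, and let $p_v(k)=\Pr\{K_v=k\}$.

**Theorem 1.** *For each $v$:*

- *(a) $r(m,i,v)=\Pr\{K_v\le i\}$.*
- *(b) $p_v(c-d)=p_v(c+d)\le 1/(2d+1)$ for $0\le d<c$.*
- *(c) If $i<c$ and $\gamma=\frac12-\frac im$, then $r(m,i,v)\le\min\{\frac12,\exp(-2\gamma^2v)\}$. If also $v\le m/2$, then $r(m,i,v)\ge\frac12-2\gamma\sqrt v$.*

*Proof.* Number the classifiers so that the first $i$ are in error. The vote errs exactly when its median member errs, which gives (a).

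Write $v=2a+1$. Then $p_v(k)=\binom{k-1}{a}\binom{m-k}{a}/\binom mv$. So $p_v(c\pm d)$ is proportional to $\prod_{j=0}^{a-1}[(c-1-j)^2-d^2]$ for $d\le c-1-a$, and it is zero for larger $d$. This is nonincreasing in $d$, so the $2d+1$ central probabilities are each at least $p_v(c\pm d)$. That gives (b).

The upper bounds in (c) follow from symmetry and from Hoeffding's (1963) inequality for sampling without replacement. For the lower bound, write $i=c-d$, so that $\gamma m=d-\frac12$. Then

$$r(m,i,v)=\tfrac12-\tfrac12\Pr\{|K_v-c|<d\}\ge\tfrac12-\gamma m\,p_v(c).$$

Let $u_j=4^{-j}\binom{2j}{j}$. Wallis's product gives $2/\pi\le(2j+1)u_j^2\le1$. So, for $v\le m/2$,

$$m\,p_v(c)=v\,\frac{u_a\,u_{c-1-a}}{u_{c-1}}\le\sqrt{\frac{\pi m v}{2(m-v+1)}}\le2\sqrt v.\qquad\square$$

Let $G(k)=\Pr\{I\ge k\}$, and let $\hat G(k)$ be its validation frequency. By (a),

$$e_v=\sum_{k=1}^m p_v(k)G(k),\qquad \hat e_v=\sum_{k=1}^m p_v(k)\hat G(k). \tag{2}$$

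So a confidence band for one distribution function covers every $v$. This is a familiar device; Lin et al. (2026) discuss its use for voting. We record it as the baseline to beat.

**Theorem 2.** *With probability at least $1-\delta$, $\max_v|\hat e_v-e_v|\le\sqrt{\ln(2/\delta)/(2n)}$.*

*Proof.* By (2), the maximum is at most $\max_k|\hat G(k)-G(k)|$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), that exceeds $\epsilon$ with probability at most $2\exp(-2n\epsilon^2)$. $\square$

Direct estimates, which draw fresh voters for each example and each $v$, behave differently. Take $w_{c-1}=1$. By Theorem 1(c), about $m/4$ numbers of voters have error rates within $m^{-1/2}$ of $\frac12$, and their direct estimates are independent binomial proportions. Recall that, for independent standard normals,

$$\max_{k\le L}|Z_k|\big/\sqrt{2\ln L}\to1\quad\text{in probability.} \tag{3}$$

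So, as $n\to\infty$ and then $m\to\infty$, the largest error among the direct estimates is asymptotic to (1). Inference therefore saves a factor of order $\ln m$ in examples.

## 3. A staircase of error curves

An example with a nearly tied ensemble has voting error near $\frac12$ until there are enough voters to detect the majority. By spacing the margins geometrically, we can make types of examples drop out of error one at a time. (Liu (2026) uses separated scales to build curves with many reversals, for voting with replacement.)

**Theorem 3.** *Let $s\ge5$ be odd, let $m\ge2s^{4L}$, and let $v_k=s^{4k}$ for $0\le k\le L$. There are $0<i_1<\cdots<i_L<c$ such that*

$$\tfrac12-\tfrac2s\le r(m,i_j,v_k)\le\tfrac12\ \text{ if }k<j,\qquad r(m,i_j,v_k)\le s^{-4(k-j)-2}\ \text{ if }k\ge j.$$

*Proof.* Choose $i_j$ so that $\gamma_j=\frac12-\frac{i_j}m$ lies in $[\frac12s^{1-2j},s^{1-2j}]$. These intervals are disjoint, lie in $(0,\frac12)$, and have length at least $1/m$, so this is possible.

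If $k<j$, then $\gamma_j\sqrt{v_k}\le1/s$. If $k\ge j$, then $2\gamma_j^2v_k\ge x/2$ for $x=s^{4(k-j)+2}$, and $\exp(-x/2)\le1/x$. Apply Theorem 1(c). $\square$

We will combine the staircase with two published results.

*Anderson's inequality* (Anderson, 1955). If $X$ is a centered Gaussian vector, $Y$ is independent of $X$, and $\mathcal B$ is a closed box centered at the origin, then $\Pr\{X+Y\in\mathcal B\}\le\Pr\{X\in\mathcal B\}$.

*The local asymptotic minimax theorem* (van der Vaart, 1998, Theorem 8.11, with loss one outside $\mathcal B$). Take a family of distributions on a fixed finite set, affine in $\theta\in\mathbb R^L$, with positive probabilities and nonsingular Fisher information $J$ at $\theta^0$. Let $\psi(\theta)$ be affine with matrix $R$, and let $X\sim N(0,RJ^{-1}R^{\mathsf T})$. For any estimators $T_n$ and any $\zeta>0$, there is a finite set $H\subset\mathbb R^L$ such that, with $\theta=\theta^0+h/\sqrt n$,

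$$\limsup_{n\to\infty}\ \min_{h\in H}\ \Pr\nolimits_\theta\{\sqrt n\,(T_n-\psi(\theta))\in\mathcal B\}\le\Pr\{X\in\mathcal B\}+\zeta. \tag{4}$$

## 4. Optimal bound widths

Let $\epsilon^*(m,n,\delta)$ be the infimum of the $\epsilon$ for which some estimator $\tilde e$ satisfies

$$\Pr\{\max_v|\tilde e_v-e_v|\le\epsilon\}\ge1-\delta\quad\text{for all }\mathbf w.$$

Let $W$ be standard Brownian motion, let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. Define

$$\Psi(x)=\Pr\Big\{\max_{0\le t\le1}|W(t)|>x\Big\}=4\sum_{j\ge0}(-1)^j\,\bar\Phi((2j+1)x).$$

This function is continuous and strictly decreasing for $x>0$. Let $b_\delta$ solve $\Psi(b_\delta)=\delta$.

**Theorem 4.** *For each $x>0$,*

$$\limsup_{n\to\infty}\ \sup_{m,\mathbf w}\ \Pr\{2\sqrt n\max_v|\hat e_v-e_v|>x\}\le\Psi(x). \tag{5}$$

*If $2\bar\Phi(x)<\frac12$, then also*

$$\limsup_{n\to\infty}\ \sup_{m,\mathbf w}\ \Pr\{2\sqrt n\max_v(e_v-\hat e_v)>x\}\le2\bar\Phi(x). \tag{6}$$

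*Proof.* Generate each example from a uniform variable on $[0,1]$, with $I\ge k$ exactly when that variable is at most $G(k)$. Let $F_n$ be the empirical distribution function of the uniform variables, so $\hat G(k)=F_n(G(k))$. For each $n$, we can couple $F_n$ with a Brownian bridge $B$ so that

$$\Delta_n=\sup_t|\sqrt n\,(F_n(t)-t)-B(t)|\to0$$

in probability (Komlós et al., 1975). This coupling involves neither $m$ nor $\mathbf w$.

For $0\le d<c$, let $V_d=B(G(c-d))+B(G(c+d))$. By (2) and the symmetry of $p_v$,

$$\Big|2\sqrt n\,(\hat e_v-e_v)-\sum_d\Pr\{|K_v-c|=d\}\,V_d\Big|\le2\Delta_n.$$

The sum is a convex combination. Since $\Psi$ and $\bar\Phi$ are continuous and $-V$ has the law of $V$, it suffices to prove the two tail bounds for $\max_d|V_d|$ and $\max_dV_d$.

The vector $V$ has the same covariance as the variables

$$f_d=\mathbf 1\{I\ge c+d\}-\mathbf 1\{I<c-d\}.$$

Let $\mu_d=Ef_d$ and $t_d=Ef_d^2\in[0,1]$. For $d\le d'$, we have $f_df_{d'}=f_{d'}^2$ and $t_{d'}\le t_d$. So

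$$\operatorname{Cov}(V_d,V_{d'})=\min(t_d,t_{d'})-\mu_d\mu_{d'}.$$

If $Z$ is an independent standard normal, then $V+Z\mu$ therefore has the law of $(W(t_d))_d$. Anderson's inequality gives $\Pr\{\max_d|V_d|>x\}\le\Psi(x)$, proving (5).

For (6), let $Q=(-\infty,x]^c$. Form $V^\epsilon$ by adding independent $N(0,\epsilon^2)$ noise to each coordinate of $V$. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. So

$$g(z)=\Phi^{-1}(\Pr\{V^\epsilon+z\mu\in Q\})$$

is finite and concave, and $g(z)\le g(0)+\lambda z$ for some $\lambda$. Hence

$$\Pr\{V^\epsilon+Z\mu\in Q\}\le E\,\Phi(g(0)+\lambda Z)=\Phi\Big(\frac{g(0)}{\sqrt{1+\lambda^2}}\Big)\le\max\big\{\tfrac12,\Pr\{V^\epsilon\in Q\}\big\}.$$

Let $\epsilon\to0$. The lower limit of the left side is at least $\Pr\{\max_{t\le1}W(t)<x\}=1-2\bar\Phi(x)$, which exceeds $\frac12$. Since $Q$ is closed, $\Pr\{V\in Q\}\ge1-2\bar\Phi(x)$. $\square$

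The process $V$ also arises in testing whether a distribution is symmetric, where $\mu=0$ under the null hypothesis (Butler, 1969). The proof shows that asymmetry cannot push its tails above these Brownian bounds.

Voting averages $V$ over $d$, so one might hope for a smaller constant, or for a better estimator. The staircase rules out both.

**Theorem 5.** *Let $m=m_n\to\infty$ at any rate. For any estimators $\tilde e$ and any $x>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathbf w}\ \Pr\{2\sqrt n\max_v|\tilde e_v-e_v|>x\}\ge\Psi(x).$$

*Consequently, for each $\delta\in(0,1)$,*

$$\epsilon^*(m,n,\delta)=(1+o(1))\,\frac{b_\delta}{2\sqrt n}.$$

*Also, (6) holds with equality.*

*Proof.* Fix $L$. Choose odd $s=s_n\to\infty$ slowly enough for Theorem 3 to apply. For $\theta\in(-1,1)^L$, set

$$w_{i_j}=\frac{1-\theta_j}{2L},\qquad w_{m-i_j}=\frac{1+\theta_j}{2L}.$$

An example amounts to an index $j$ and a sign, whose joint law does not depend on $m$. The Fisher information at $\theta^0=0$ is $1/L$ times the identity. For $1\le k\le L$,

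$$e_{v_k}=\tfrac12+(R_n\theta)_k,\qquad (R_n)_{kj}=\frac{1-2r(m,i_j,v_k)}{2L}.$$

By Theorem 3, $R_n\to R$, where $R_{kj}=\mathbf 1\{j\le k\}/(2L)$. Let $\psi(\theta)=\frac12+R\theta$. The matrix $4RJ^{-1}R^{\mathsf T}$ has entries $\min(k,k')/L$, so $2X$ has the law of $(W(k/L))_k$.

Apply (4) to $T_n=(\tilde e_{v_k})_k$ and the cube with half-width $(x+\zeta)/2$. At $\theta=h/\sqrt n$, the scaled difference between the true error rates and $\psi(\theta)$ is $(R_n-R)h$. This tends to zero uniformly on the finite set $H$. So

$$\limsup_{n\to\infty}\ \inf_{\mathbf w}\ \Pr\{2\sqrt n\max_v|\tilde e_v-e_v|\le x\}\le\Pr\{\max_{k\le L}|W(k/L)|\le x+\zeta\}+\zeta.$$

Let $\zeta\to0$ and $L\to\infty$ to get the first claim. With (5), it gives the second.

For the last claim, take $\theta=0$ and let $\hat\theta_j=L(\hat w_{m-i_j}-\hat w_{i_j})$. The vector of values $2\sqrt n\,(\hat e_{v_k}-e_{v_k})$ equals $2R_n\sqrt n\,\hat\theta$. By the central limit theorem, it converges in law to $(W(k/L))_k$. Let $L\to\infty$ and use the reflection principle. $\square$

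For $\delta=0.05$, the half-widths compare as follows.

| Bound | Half-width times $\sqrt n$ |
|---|---|
| Expression (1), $m=101$ | 1.952 |
| Theorem 2, any $m$ | 1.358 |
| Asymptotic optimum for all numbers of voters | 1.121 |
| Asymptotic optimum for one classifier | 0.980 |

So validating every number of voters in a large ensemble takes about 31% more examples than validating one classifier. For upper error bounds alone, with $\delta<\frac12$, (6) has a simple reading. In the limit, the inference estimates for all numbers of voters need exactly the Bonferroni correction for two classifiers.

## 5. Bounds that shrink with the error rate

Let $\sigma_v=\sqrt{e_v(1-e_v)}$. For large $n$, binomial inversion gives half-widths proportional to $\sigma_v/\sqrt n$. After Section 4, it is natural to expect that a constant multiplier will cover all $v$. Instead, the optimal multiplier grows as $\sqrt{\ln\ln m}$. This differs from the $\sqrt{2\ln\ln n}$ for standardized empirical distribution functions (see Dümbgen and Wellner, 2023) in both its variable and its constant.

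The upper bound uses the fact that an average tolerates a few badly estimated terms, an idea found in Blanchard and Fleuret (2007) and Bax and Kooti (2016).

**Theorem 6.** *Let $z=\ln(4/\delta)$ and $y=\ln\ln m+z+1$. For all $m$, $n$, and $\mathbf w$, with probability at least $1-\delta$, every $v$ satisfies*

$$|\hat e_v-e_v|\le\big(\sqrt y+\sqrt{11z}\big)\frac{\sigma_v}{\sqrt n}+\frac{y+2z}{6n}.$$

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Section 2.8). The mean of $n$ i.i.d. centered variables in $[-1,1]$ with variance $\sigma^2$ exceeds $\sqrt{2\sigma^2t/n}+t/(3n)$ in absolute value with probability at most $2\exp(-t)$. It is proved by bounding exponential moments. So, by Doob's inequality, it also holds for the maximum absolute value of a martingale that ends at that mean.

Let $q=G(c)$. Replacing $I$ by $m-I$ if necessary, assume $q\le\frac12$. Let $Q_d=G(c-d)-q$. Split (2) as $e_v=e_v^-+e_v^+$, where

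$$e_v^-=\sum_{d=1}^{c-1}p_v(c-d)\,Q_d,\qquad e_v^+=\sum_{k=1}^mp_v(k)\,G(\max(k,c)).$$

Split $\hat e_v$ in the same way. The weights in $e_v^-$ sum to at most $\frac12$, so $e_v^-\le(1-q)/2$ and $q/2\le e_v^+\le q$. It follows that both $e_v$ and $1-e_v$ are at least $\max(e_v^-,q/2)$. Hence

$$\sigma_v^2\ge e_v^-(1-e_v^-)\qquad\text{and}\qquad\sigma_v^2\ge3q/8. \tag{7}$$

First consider $e_v^-$. Define $Y_d\ge0$ by

$$|\hat Q_d-Q_d|=\sqrt{2Q_d(1-Q_d)Y_d/n}+Y_d/(3n).$$

Then $\Pr\{Y_d>t\}\le2\exp(-t)$. Let $a=y-1$ and

$$S=\sum_{d=1}^{c-1}\frac{\max(Y_d-a,0)}{2d+1}.$$

Since $\sum_{d=1}^{c-1}1/(2d+1)\le\frac12\ln m$, we have $ES\le\exp(-a)\ln m=\delta/4$. So $S\le\frac12$ with probability at least $1-\delta/2$. In that case, Theorem 1(b) gives, for every $v$,

$$\sum_dp_v(c-d)Y_d\le a/2+S\le y/2.$$

By concavity and (7), $\sum_dp_v(c-d)Q_d(1-Q_d)\le e_v^-(1-e_v^-)\le\sigma_v^2$. The Cauchy–Schwarz inequality now gives

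$$|\hat e_v^--e_v^-|\le\sigma_v\sqrt{y/n}+y/(6n).$$

Next consider $e_v^+$. With $F_n$ as in the proof of Theorem 4,

$$|\hat e_v^+-e_v^+|\le\sup_{t\le q}\Big|\frac{F_n(t)-t}{1-t}\Big|.$$

The process on the right is a martingale in $t$. Its value at $q$ is a mean of i.i.d. centered variables in $[-1,1]$ with variance $q/(1-q)$. By (7), that variance is at most $\frac{16}3\sigma_v^2$ for every $v$. So, with probability at least $1-\delta/2$, every $v$ satisfies

$$|\hat e_v^+-e_v^+|\le\sigma_v\sqrt{11z/n}+z/(3n).$$

Add the two bounds. $\square$

To compute error bounds, solve the inequality in Theorem 6 for $e_v$. No estimator improves its leading term.

**Theorem 7.** *Fix $\delta,\eta\in(0,1)$. For each sufficiently large $m$, there are no estimators $\tilde e$ and numbers $t_n=o(n^{-1/2})$ such that, for all large $n$ and all $\mathbf w$,*

$$\Pr\Big\{\forall v:\ |\tilde e_v-e_v|\le(1-\eta)\sqrt{\ln\ln m}\,\frac{\sigma_v}{\sqrt n}+t_n\Big\}\ge1-\delta.$$

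*Proof.* Fix a large odd $s$, to be chosen based on $\eta$ alone. Apply Theorem 3 with $L=\lfloor\ln(m/2)/(4\ln s)\rfloor$. Let $w_{i_j}=\theta_j$, put the remaining probability on $w_0$, and take $\theta^0_j=s^{-j}$. For $1\le k\le L$, let

$$\psi_k(\theta)=e_{v_{k-1}}=\sum_jR_{kj}\theta_j,\qquad R_{kj}=r(m,i_j,v_{k-1}).$$

Then $R_{kj}\in[\frac12-\frac2s,\frac12]$ for $j\ge k$, and $R_{kj}\le s^{-2(k-j)}$ for $j<k$. So

$$s^k\psi_k(\theta^0)\le\frac12+\sum_{j\ne k}s^{-|k-j|}<\beta_s^2,\qquad\text{where }\beta_s=\sqrt{\frac12+\frac3{s-1}}. \tag{8}$$

Now we show that the errors in estimating these $L$ rates are nearly independent. The matrix $A$ with entries $A_{kj}=s^{(k-j)/2}R_{kj}$ has diagonal entries at least $\frac12-\frac2s$ and off-diagonal entries in $[0,s^{-|k-j|/2}]$. Its off-diagonal part has row and column sums at most $2/(\sqrt s-1)$, so that also bounds its operator norm. By the Cauchy–Schwarz inequality,

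$$J^{-1}=\operatorname{diag}(\theta^0)-\theta^0(\theta^0)^{\mathsf T}\succeq\Big(1-\frac1{s-1}\Big)\operatorname{diag}(\theta^0).$$

So, for $X$ as in (4), the covariance of $(s^{k/2}X_k)_k$ dominates $(1-\frac1{s-1})AA^{\mathsf T}$. That in turn dominates $\rho_s^2$ times the identity, where

$$\rho_s=\sqrt{1-\frac1{s-1}}\,\Big(\frac12-\frac2s-\frac2{\sqrt s-1}\Big)$$

is positive for large $s$.

Suppose the estimators exist, and let $x=(1-\eta)\sqrt{\ln\ln m}$. Inequality (8) is strict. So, for any finite $H$ and all large $n$, at each $\theta=\theta^0+h/\sqrt n$ the event in the theorem implies

$$\sqrt n\,|\tilde e_{v_{k-1}}-\psi_k(\theta)|\le x\beta_ss^{-k/2}\quad\text{for all }k.$$

Apply (4), let $\zeta\to0$, and then apply Anderson's inequality:

$$1-\delta\le\Pr\{\max_ks^{k/2}|X_k|\le x\beta_s\}\le\Pr\{\max_{k\le L}|Z_k|\le x\beta_s/\rho_s\}.$$

Since $\beta_s/\rho_s\to\sqrt2$, we can choose $s$ so that $(1-\eta)\beta_s/\rho_s<\sqrt2$. As $m\to\infty$, $\ln L=\ln\ln m-O(1)$. So the right side tends to zero by (3), a contradiction. $\square$

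For large $n$, dividing $\delta$ by a large factor $D$ gives binomial inversion a multiplier of about $\sqrt{2\ln D}$. In those terms, Theorems 6 and 7 correspond to a Bonferroni factor of $(\ln m)^{1/2+o(1)}$ in place of $m+1$.

## 6. Limits of Validation by Inference

Validation by inference forms a confidence region $C(\hat{\mathbf w})$, a Borel set of distributions, and optimizes each error rate over it. Call the region *valid* if $\Pr\{\mathbf w\in C(\hat{\mathbf w})\}\ge1-\delta$ for all $\mathbf w$. We only need to examine its upper bound for $v=m$:

$$U=\sup_{\mathbf u\in C(\hat{\mathbf w})}\ \sum_{i\ge c}u_i.$$

### 6.1 The Likely Set and the Box

Bax (2021) considers two regions. The *box* applies binomial inversion to each of the $m+1$ categories, with failure probability $\delta/(2(m+1))$ on each side. The *likely set* keeps $\mathbf u$ unless the sample lies in its $\delta$-tail, meaning that the count vectors no more probable than the observed one have total probability at most $\delta$. (Malloy et al. (2020) study this construction as a minimum-volume region.)

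Bax (2021) argues that the likely set's bounds are no worse than the box's, because it does not split $\delta$. They can be much worse, even when no classifier makes a validation error.

**Theorem 8.** *If $\hat w_0=1$, then the box gives $U\le\frac1n\ln\frac{2(m+1)}\delta$, and the likely set gives $U\ge\frac{m+1}{2n+m+1}$.*

*Proof.* The box requires $u_0^n\ge\delta/(2(m+1))$, and $\sum_{i\ge c}u_i\le1-u_0\le-\ln u_0$.

For the likely set, take $u_0=n/(n+c)$, and take $u_i=1/(n+c)$ for each of the $c$ categories $i\ge c$. Consider counts $k_c,\ldots,k_m$ that sum to $j$, with the other $n-j$ examples in category zero. Their probability, divided by that of the observed sample, is

$$\frac{n!}{(n-j)!\ n^j\prod_{i\ge c}k_i!}\le1.$$

So the observed sample is a most probable outcome under $\mathbf u$, and $\mathbf u$ is in the likely set. $\square$

For $m=101$, $n=1000$, and $\delta=0.05$, the box gives less than 0.84%, and the likely set gives more than 4.85%.

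### 6.2 Symmetric Regions

Call a region *symmetric* if permuting the coordinates of $\hat{\mathbf w}$ permutes the coordinates of $C(\hat{\mathbf w})$ in the same way. The box, the likely set, Pearson regions, and $L_1$ balls are all symmetric. The next theorem applies to each of them whenever it is valid. Enlarging a region can only increase $U$, so the theorem also applies to all their supersets.

**Theorem 9.** *For each $\eta\in(0,1)$, there are $\alpha$ and $m_0$ such that the following holds for all $m\ge m_0$, $n\ge1$, and $\delta\in(0,1)$. Let $M=m+1$. For every valid symmetric region, there is a $\mathbf w$ with*

$$\Pr\Big\{U-e_m\ge(1-\eta)\sqrt{\frac{M}{2\pi(n+\alpha M)}}\Big\}\ge1-\delta-\eta.$$

*Proof.* The plan is to find a direction that points toward $\mathbf w$ but is independent of the data. A valid region must extend in that direction. By symmetry, it must extend as far in the direction of voting error.

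Draw $\mathbf w$ from the Dirichlet distribution with all $M$ parameters equal to $\alpha$, then draw the sample. Let $N=n+\alpha M$, $a_i=n\hat w_i+\alpha$, and $\bar w_i=a_i/N$. Given the sample, $\mathbf w$ has mean $\bar{\mathbf w}$. We may represent it as $w_i=\Gamma_i/\Gamma$, where the $\Gamma_i$ are conditionally independent gamma variables with shapes $a_i$ and unit scale, and $\Gamma=\sum_i\Gamma_i$.

Call $\tau\in\{-1,1\}^M$ *balanced* if its entries sum to zero. Define

$$D(\tau)=\sup_{\mathbf u\in C(\hat{\mathbf w})}\langle\tau,\mathbf u-\bar{\mathbf w}\rangle.$$

Let $\tau^0$ be the balanced vector that is $+1$ exactly for $i\ge c$. Then

$$2(U-e_m)=D(\tau^0)-\langle\tau^0,\mathbf w-\bar{\mathbf w}\rangle. \tag{9}$$

The coordinates of $\hat{\mathbf w}$ are exchangeable and the region is symmetric. So $D(\tau)$ has the law of $D(\tau^0)$ for every fixed balanced $\tau$, and hence for every random balanced $\tau$ independent of $\hat{\mathbf w}$.

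Let $\xi_i=1$ if $\Gamma_i$ exceeds its conditional median, and let $\xi_i=-1$ otherwise. Given any sample, these are independent fair signs, so $\xi$ is independent of $\hat{\mathbf w}$. Form $\tau$ from $\xi$ by flipping the first $\frac12|\sum_i\xi_i|$ entries that have the majority sign. Then $\tau$ is balanced and independent of $\hat{\mathbf w}$. By validity, with probability at least $1-\delta$,

$$D(\tau)\ge\langle\tau,\mathbf w-\bar{\mathbf w}\rangle. \tag{10}$$

To evaluate the right side, write

$$N\langle\tau,\mathbf w-\bar{\mathbf w}\rangle=\sum_i\xi_i(\Gamma_i-a_i)+\sum_i(\tau_i-\xi_i)(\Gamma_i-a_i)+(N-\Gamma)\langle\tau,\mathbf w\rangle.$$

The third term has expected absolute value at most $\sqrt N$. The second has expected absolute value at most $\sqrt{2N}\,M^{1/4}$, by the Cauchy–Schwarz inequality and $E\|\tau-\xi\|_2^2\le2\sqrt M$.

Given the sample, the first term has variance at most $N$. Its conditional mean is $\sum_i\kappa(a_i)\sqrt{a_i}$, where $\kappa(a)\sqrt a$ is the mean absolute deviation about the median for a gamma variable with shape $a$. By the central limit theorem and uniform integrability, $\kappa(a)\to\sqrt{2/\pi}$ as $a\to\infty$.

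Next,

$$1-\frac{\sum_i\sqrt{a_i}}{\sqrt{MN}}=\frac1{2M}\sum_i\big(\sqrt{M\bar w_i}-1\big)^2\le\frac1{2M}\sum_i(M\bar w_i-1)^2.$$

This quantity is nonnegative, and its expectation is at most $1/(2\alpha)$, because $\operatorname{Var}(M\bar w_i)\le\operatorname{Var}(Mw_i)\le1/\alpha$. Combining these estimates,

$$E\Big|\sqrt{\tfrac NM}\,\langle\tau,\mathbf w-\bar{\mathbf w}\rangle-\sqrt{\tfrac2\pi}\Big|\le\sup_{a\ge\alpha}\Big|\kappa(a)-\sqrt{\tfrac2\pi}\Big|+\frac1{2\alpha}+\frac{\sqrt2}{M^{1/4}}+\frac2{\sqrt M}.$$

The right side is as small as we like for large $\alpha$ and $m_0$, uniformly in $n$. So, by (10) and Markov's inequality, we can ensure that

$$D(\tau)\ge(1-\eta/2)\sqrt{2M/(\pi N)}$$

with probability at least $1-\delta-\eta/2$. The same then holds for $D(\tau^0)$.

Finally, given the sample, $\sum_{i\ge c}w_i$ has a beta distribution whose parameters sum to $N$. So the last term of (9) has second moment at most $1/N$. For large $m_0$, it is at most $(\eta/2)\sqrt{2M/(\pi N)}$ with probability at least $1-\eta/2$. By (9), the claimed inequality holds on average over $\mathbf w$, so it holds for some $\mathbf w$. $\square$

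The constant is sharp. For a sum of independent centered variables with total variance $\sigma^2$, the Wasserstein distance to $N(0,\sigma^2)$ is at most the sum of third absolute moments divided by $\sigma^2$ (Goldstein, 2010). So $E|\hat w_i-w_i|\le\sqrt{2w_i/(\pi n)}+1/n$. Sum over $i$ and apply the bounded differences inequality (Boucheron et al., 2013, Theorem 6.2). This shows that the $L_1$ ball about $\hat{\mathbf w}$ with radius

$$\rho=\sqrt{\frac{2M}{\pi n}}+\frac Mn+\sqrt{\frac{2\ln(1/\delta)}n}$$

is valid. (The first term is the asymptotic minimax $L_1$ risk of Kamath et al. (2015).) The ball gives $U\le\hat e_m+\rho/2$, and $\hat e_m$ has standard deviation at most $1/(2\sqrt n)$. For fixed $\delta$, as $m\to\infty$ and $n/m\to\infty$, its slack is therefore at most $(1+o(1))\sqrt{m/(2\pi n)}$ with probability tending to one.

So, for a small target slack $\epsilon$, every symmetric region needs order $m/\epsilon^2$ examples in the worst case. Expression (1) needs order $(\ln m)/\epsilon^2$, and the optimum is order $1/\epsilon^2$. Bax (2021) closes by suggesting that constraints could be tuned to the values $r(m,i,v)$. Theorem 9 shows that breaking the symmetry among categories is necessary even to match (1).

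### 6.3 Finite Samples and Selection – Future Work

The optimal constants in this paper are asymptotic. Theorems 2 and 6 hold for every $n$, but we have not found the exact value of $\epsilon^*(m,n,\delta)$ for finite samples. A useful goal is a version of (6) with binomial tails in place of normal tails.

Our lower bounds also concern validating the error rates, which may be harder than selecting among them. If all estimates are within $\epsilon$, then the number of voters with the least estimate is within $2\epsilon$ of optimal. The best constant for selection alone remains to be determined.
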